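# Overfitted Probabilistic Surface Optimization and Log Density Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive density estimators learn a log-density by pushing a model surface *up* at data samples and *down* at samples of a known noise density. When the dataset is fixed and the model is flexible, spikes grow at the data and the test error diverges. In this paper we ask what the surface learns between the spikes. We study the kernel gradient flow of Probabilistic Surface Optimization (PSO) with fresh noise, under spectral conditions familiar from benign overfitting in regression. We prove that the height at a typical point follows a scalar differential equation that involves only the density ratio at that point. With bounded magnitudes, as in Noise Contrastive Estimation and PSO-LDE, the shape of the surface is first correct, then distorted, and finally correct again. Meanwhile the surface sinks as far as the spikes rise, so adding back the median spike height gives a consistent log-density estimator. Instances with the same population optimum can instead converge to a wrong density, and we determine exactly which do. Finally, for finitely many features and spikes of zero width, we find the limit on every dataset. It is a smoothed maximum likelihood estimator, and is therefore asymptotically efficient.

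## 1 Introduction

Density estimation with unnormalized models is a basic statistical task, and contrastive methods are among its most practical solutions. Kopitkov and Indelman (2019) unified many of them under the name Probabilistic Surface Optimization (PSO). In PSO a model $f$ is a surface, pushed *up* at samples of the data density $p$ and *down* at samples of a known density $q$. Two *magnitude* functions set the strength of the pushes. Infinitely many magnitude pairs balance the forces at $f=\log p$, including Noise Contrastive Estimation (NCE) and its generalization PSO-LDE.

The same work describes how PSO overfits. Its training procedure reuses a fixed dataset but draws new *down* samples at every iteration. On small datasets the surface forms spikes at the training points. In one 20D experiment the mean squared log-density error (LSQR) grew from $0.05$ to about $91$, although the surface visibly kept the local structure of the target. The proposed remedies all suppress the spikes.

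We let the spikes grow, and ask: **what does an overfitted PSO surface learn away from its training points?** For PSO-LDE, in a suitably scaled time $s$, our answer for large $s$ is

$$
f(X)\approx\log p(X)-\log\frac s2\ \text{ at a new point},\qquad f(X_i)\approx\log q(X_i)+\log\frac s2\ \text{ at a training point}.
$$

Viewed as a classifier, such a model has failed completely, since it labels new data as noise. Yet it has lost only one additive constant, and this constant can be read from the spikes.

Our contributions are:

(a) We derive an *overfitted balance state*, which describes the spikes and the surface between them along the entire overfitting phase.

(b) We prove a non-asymptotic bound, uniform in time, on the distance between the PSO surface and this state.

(c) We characterize the instances whose overfitting costs only an additive constant, and give a correction with no tuning parameter.

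(d) We verify the required conditions for high-dimensional inner-product kernels and for two-bandwidth kernels in fixed dimension.

(e) We identify the exact finite-sample limit for spikes of zero width as a smoothed maximum likelihood estimator (MLE).

Section 2 reviews earlier work. Section 3 introduces the overfitted balance state, and Section 4 states the convergence towards it. Section 5 treats particular magnitudes and kernels, Section 6 gives the relation to MLE, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related work

### 2.1 Contrastive Density Estimation

NCE and its generalizations were analyzed as classical parametric estimators by Gutmann and Hyvärinen (2012) and Pihlaja et al. (2010). Logistic regression is known to approach an exponential-family MLE when the noise class is infinitely larger or infinitely weighted (Owen, 2007; Fithian and Hastie, 2013). We reach a similar limit with equal class weights, through memorization. The Spike Convergence theorem of Kopitkov and Indelman (2019) bounds the height of the spikes from below, but does not describe the remaining surface.

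### 2.2 Benign Overfitting

In regression, an interpolant can be consistent when it splits into a simple part and harmless spikes (Bartlett et al., 2020, 2021; Ghorbani et al., 2021; Haas et al., 2023). We borrow this splitting, the type of spectral conditions, and both kernel families of Section 5 from that literature.

For distribution learning the known results are mostly negative. Yang and E (2020) prove an early-stopping guarantee for likelihood training of a kernel model, and show that its error eventually diverges. Farghly et al. (2026) and Urfin et al. (2026) find overfitting to be harmful in diffusion models, whose high-dimensional kernel dynamics are studied by Latourelle-Vigeant et al. (2026). We know of no earlier consistency result for an overfitted contrastive density estimator.

### 2.3 Classification Domain

On separable data, logistic regression grows like $\log t$ along the maximum-margin solution. Under a spanning condition the remainder converges, and is determined by the dual variables (Soudry et al., 2018). Theorem 6 is a statement of this type with a continuum of noise points. The leveling of our spikes is akin to the effect by which all samples become support vectors (Muthukumar et al., 2021).

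Wu et al. (2025) show that overparameterized logistic regression is calibrated when stopped early and miscalibrated at convergence. With one class resampled, we describe the path beyond the early-stopping time and show that the miscalibration reduces to an offset. Empirically, Karras et al. (2020) observed that overfitted GAN critics score held-out images like generated ones.

## 3 Overfitted Probabilistic Surface Optimization

### 3.1 Formulation

Let $P$ and $Q$ be the *up* and *down* distributions, with pdfs $p$ and $q$. We assume that $z=p/q$ takes values in $[1/K,K]$. The dataset $X_1,\dots,X_N$ is i.i.d. from $P$. Table 1 lists the notation. Constants $c,C>0$ depend only on $K$ and on the magnitudes, unless stated otherwise.

| Notation | Description |
|---|---|
| $d=f-\log q$ | height of the surface over $\log q$; its target is $\log z$ |
| $P[v],\ Q[v],\ \hat P[v]$ | mean of $v$ under $P$, under $Q$, and over the dataset |
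| $\lVert v\rVert_2,\ \lVert v\rVert_\infty,\ \lVert v\rVert_g$ | $L^2(Q)$ norm, supremum norm, RKHS norm of the model kernel $g$ |
| $LSQR(f)$ | $P[(f-\log p)^2]$ |
| $H_s,\ B_s,\ A_s=B_s-H_s$ | floor, spike top and spike length at time $s$ |

*Table 1: Main notations.*

The magnitudes are positive $C^1$ functions of the height with $M^D(d)=e^dM^U(d)$. Hence the usual balance state $zM^U(d)=M^D(d)$ is solved by $d=\log z$. Define

$$
\beta=(\log M^D)',\qquad \gamma=-(\log M^U)'=1-\beta .
$$

We assume throughout that $\beta$ and $\gamma$ are positive and have positive limits $\beta_*=\beta(-\infty)$ and $\gamma_*=\gamma(+\infty)$.

The pair is *bounded* if both magnitudes are bounded, which forces $\beta_*=\gamma_*=1$. We then take both suprema to be $1$, since other values only change constants. The main example is PSO-LDE, with $M^U(d)=(1+e^{\alpha d})^{-1/\alpha}$ for $\alpha>0$. NCE is the case $\alpha=1$.

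With a fixed bounded model kernel $g$, fresh *down* samples and an infinitesimal learning rate, PSO initialized at $f=\log q$ evolves as

$$
\partial_t d(x)=\hat P\big[M^U(d)\,g(x,\cdot)\big]-Q\big[M^D(d)\,g(x,\cdot)\big],\qquad d\big|_{t=0}=0. \tag{1}
$$

This is the RKHS gradient flow of a convex functional whose gradient is Lipschitz on bounded sets. It therefore has a unique global solution.

### 3.2 Virtual Surface Perspective

The following picture is only a motivation; its rigorous form is Theorem 2. Suppose that $g$ is the sum of a wide part and a very narrow part of height $\rho$, and measure time by

$$
s=\rho t/N .
$$

Through the narrow part, each training point lifts its own spike at rate $M^U(B)$, where $B$ is the top of that spike. Fresh *down* samples almost never hit a spike, so they meet the surface at its floor $H$. The wide part reacts much faster and keeps the two forces equal. At a point with density ratio $z$ we thus expect

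$$
z\,M^U(B_s)=M^D(H_s),\qquad \partial_s(B_s-H_s)=M^U(B_s),\qquad B_0=H_0 . \tag{2}
$$

We call Eq. (2) the *overfitted balance state*.

Higher spikes are pushed less, so the tops level out and eventually all training points exert the same force. Then $M^D(H_s)$ is proportional to $z$. The late shape of the floor is therefore decided by the lower tail of $M^D$ alone.

### 3.3 Overfitted Balance State

**Theorem 1 (Overfitted Balance State).** *Eq. (2) has a unique solution $H_s(z),B_s(z)$ on $s\ge0$. Denote $u_s=M^U(B_s)=\partial_sA_s$. Uniformly over $z\in[1/K,K]$:*

1. *$H_s\le\log z\le B_s$, with equality at $s=0$. Also $|\partial_sH_s|,|\partial_sB_s|\le u_s$ and $c\le(1+s)u_s\le C$.*
2. *$\frac12\le\partial H_s/\partial\log z\le C$.*
3. *As $s\to\infty$, we have $su_s\to\beta_*^{-1}+\gamma_*^{-1}$ and*
$$
H_s(z)-H_s(1)\to\beta_*^{-1}\log z .
$$
4. *For a bounded pair, $H_s(z)=\log z-\log\frac s2+o(1)$ and $B_s(z)=\log\frac s2+o(1)$.*

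**Proof.** Let $y=\log z$. For fixed $a$, the function $h\mapsto\log M^D(h)-\log M^U(h+a)$ has derivative $\beta(h)+\gamma(h+a)$, which is positive and tends to $1$ at $\pm\infty$. So it takes the value $y$ at a unique point $h(a,y)$, which is $C^1$ and satisfies $h(0,y)=y$. Eq. (2) becomes
$$
\partial_sA=M^U\big(h(A,y)+A\big),\qquad A_0=0.
$$
The right side is positive, $C^1$ and decreasing in $A$. This gives a unique global solution that is $C^1$ in $(s,y)$.

Below, $\beta=\beta(H_s)$ and $\gamma=\gamma(B_s)$. Differentiating Eq. (2) yields

$$
\partial_sH=-\frac{\gamma u}{\beta+\gamma},\qquad \partial_sB=\frac{\beta u}{\beta+\gamma},\qquad \partial_s\frac1u=\frac{\beta\gamma}{\beta+\gamma}. \tag{3}
$$

Thus $H_s\le y\le B_s$. Let $c_0>0$ be a lower bound for the function $\beta$ on $(-\infty,\log K+2]$ and for the function $\gamma$ on $[-\log K-2,\infty)$. Then $\partial_s(1/u)\in[c_0/2,1/2]$, and part 1 follows.

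Next, $w=\partial_yA$ satisfies $w_0=0$ and
$$
\partial_sw=-\gamma u\,\frac{1+\beta w}{\beta+\gamma},\qquad \partial_yH=\frac{1-\gamma w}{\beta+\gamma}.
$$
The first equation keeps $w$ inside $[-2/c_0,0]$, and the second then gives part 2.

Since $u\to0$ uniformly, $B\to\infty$ and $H\to-\infty$ uniformly. The last identity in Eq. (3) now gives the limit of $su_s$. Consequently
$$
\int_{H_s(1)}^{H_s(z)}\beta(h)\,dh=\log\frac{z\,u_s(z)}{u_s(1)}\to\log z ,
$$
which proves part 3. For a bounded pair, $su_s\to2$, $M^D(H)\sim e^{H}$ and $M^U(B)\sim e^{-B}$, which proves part 4. ∎

## 4 Convergence of the Overfitted Surface

Let $g(x,x')=\sum_j\mu_j\psi_j(x)\psi_j(x')$ pointwise, with $\mu_j>0$ and with $\psi_j$ orthonormal in $L^2(Q)$. Choose $m_0\le m$, and let $\Pi_0$ and $\Pi$ be the projections onto the first $m_0$ and the first $m$ eigenfunctions. The narrow part of the kernel is
$$
r(x,x')=\sum_{j>m}\mu_j\psi_j(x)\psi_j(x').
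$$
We assume that its diagonal $r(x,x)$ is a constant $\rho>0$, as holds for the kernels of Section 5. Define
$$
\bar m=\sup_x\sum_{j\le m}\psi_j(x)^2,\qquad \mu_-=\min_{j\le m_0}\mu_j,\qquad \mu_+=\sup_{j>m}\mu_j,\qquad \mu_{\max}=\sup_j\mu_j,
$$
$$
\varepsilon=\frac{\rho}{N\mu_-}+\frac{\bar m}{N}\log\Big(e+\frac{N\mu_{\max}}{\rho}\Big)+\frac{N\mu_+}{\rho}.
$$
The first term is small when the leading directions are learned before spikes form. The second is small when the wide directions are few enough to be estimated. The third is small when spikes hardly influence other points.

From now on $d_s$ is the solution of Eq. (1) at $t=Ns/\rho$, and $H_s,B_s,A_s,u_s$ are viewed as functions of $x$ through $z(x)$. We measure the distance from the overfitted balance state by
$$
\mathrm{Err}(s)=Q\big[1\wedge(d_s-H_s)^2\big]+\hat P\big[1\wedge(d_s-B_s)^2\big].
$$
For a horizon $S\ge2$, set $\Lambda=\log(1+S)$ and
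$$
\omega_2=\sup_{s\le S}\|H_s-\Pi_0H_s\|_2,\qquad \omega_\infty=\sup_{s\le S}\|H_s-\Pi_0H_s\|_\infty,
$$
$$
\varepsilon'=N\sup_xQ\Big[\frac{r(x,\cdot)^2}{\rho^2}\exp\Big(C_0\Lambda\frac{|r(x,\cdot)|}{\rho}\Big)\Big].
$$

**Theorem 2 (Surface Convergence).** *There are constants $C_0$ and $C$, depending only on $K$ and on the magnitudes, such that*
$$
\mathbb E\sup_{0\le s\le S}\ \frac{s}{1+s}\,\mathrm{Err}(s)\ \le\ C\Lambda^3\sqrt\eta
$$
*in each of the following cases:*

1. *$\eta=\varepsilon+\varepsilon'+\omega_\infty^2$.*
2. *The pair is bounded and $\eta=(1+S)(\varepsilon+\omega_2^2)$.*

The proof is given in Appendix A. The factor $s/(1+s)$ discounts the initial learning phase, which takes place at $s\ll1$. Case 1 allows very long horizons, while case 2 requires only the spectrum and an $L^2$ approximation.

**Corollary 3 (Log Density Recovery).** *Consider a sequence of problems with fixed $K$ and fixed magnitudes, in which $\Lambda^3\sqrt\eta\to0$. Let $s\to\infty$ with $s\le S$, and let $X\sim P$ be a new point.*

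1. *In probability, $d_s(X)-H_s(1)-\beta_*^{-1}\log z(X)\to0$.*
2. *Suppose $\mathrm{Var}\log z(X)$ stays away from zero. Then some constant shift of $f_s$, possibly data-dependent, is consistent for $\log p(X)$ if and only if $\beta_*=1$.*
3. *For a bounded pair, the estimator*
$$
\hat f=f_s+\operatorname{median}_i\,d_s(X_i) \tag{4}
$$
*satisfies $\hat f(X)-\log p(X)\to0$ in probability.*

**Proof.** Part 1 follows from Theorems 1 and 2, since $P\le KQ$. It gives the "if" direction of part 2. If $\beta_*<1$ and a shift is consistent, then $(\beta_*^{-1}-1)(\log z(X)-\log z(X'))\to0$ in probability for independent $X,X'$. As $\log z$ is bounded, its variance must then vanish. Finally, the second term of $\mathrm{Err}$ and part 4 of Theorem 1 show that the median equals $\log\frac s2+o_p(1)$, which gives part 3. ∎

**Remark.** By part 2 of Theorem 1, the map $\log z\mapsto H_s(z)$ has a $2$-Lipschitz inverse. So for every instance, and at any stopping time in $[1,S]$, the log-density can be recovered by clipping $d_s$ to the range of this known map and inverting it.

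## 5 Instances of Overfitted PSO

### 5.1 Magnitude Functions

**Example 1 (NCE).** Let $\sigma=\log z-H_s(z)$ be the distance by which the floor has sunk. Then $1/u=z+e^\sigma$ and $e^{B}=z+e^\sigma-1$, and integrating Eq. (3) gives
$$
s=2(e^\sigma-1)+z\sigma+\log\Big(1+\frac{e^\sigma-1}{z}\Big).
$$
For fixed $\sigma>0$ the right side is strictly convex in $z$. Hence at any time $s>0$ at most two values of $z$ share the same $\sigma$.

Suppose that $z(X)$ is not supported on two values. Then the shape error $\mathrm{Var}\,\sigma(X)$ is zero at $s=0$, positive for all $s>0$, and tends to zero as $s\to\infty$. Together with the initial learning phase, this is an explicit case of epoch-wise double descent (Nakkiran et al., 2020).

**Example 2 (Exponential Loss).** The pair $M^U=e^{-d/2}$, $M^D=e^{d/2}$ appears among the unbounded instances of Kopitkov and Indelman (2019), and was studied by Liu et al. (2022). Up to a constant factor it is the limit of PSO-LDE as $\alpha\to0$. Here $1/u=\sqrt z+s/4$, so
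$$
H_s(z)=2\log z-2\log\big(\sqrt z+s/4\big).
$$
The overfitted floor corresponds to a density proportional to $p^2/q$, although the population optimum is $p$.

### 5.2 Model Kernels

Our first family consists of inner-product kernels. Infinite-width tangent kernels of fully connected networks have this form (Jacot et al., 2018; Yang and Salman, 2019). No narrow component has to be added, since high dimension creates one.

**Corollary 4 (High Dimension).** *Let $Q$ be uniform on $\{\pm1\}^n$, and let $g(x,x')=\sum_k\kappa_k(\langle x,x'\rangle/n)^k$ with fixed summable $\kappa_k\ge0$. Fix $\ell\ge1$ and $\delta\in(0,\frac12)$. Assume that $\kappa_0,\dots,\kappa_\ell$ and some later coefficient are positive. Let $n\to\infty$ with $n^{\ell+\delta}\le N\le n^{\ell+1-\delta}$, and let $\Pi_0=\Pi$ project onto polynomials of degree at most $\ell$.*

1. *If $z$ depends on at most $\ell$ coordinates, then in probability*
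$$
\sup_{1\le s\le\exp(n^{\delta/7})}\Big(\|d_s-H_s\|_2^2+\mathrm{Err}(s)\Big)\to0 .
$$
*In particular, for a bounded pair and any $s\to\infty$ within this range, in probability*
$$
LSQR(f_s)/\log^2s\to1,\qquad LSQR(\hat f)\to0 .
$$
2. *If the pair is bounded and $\log z$ has total influence at most $I$, then for each fixed $s>0$*
$$
\limsup_n\mathbb E\,\mathrm{Err}(s)\le C_s\sqrt{I/(\ell+1)},
$$
*where $C_s$ depends only on $s$, $K$ and the magnitudes.*

In fixed dimension we use the spiky-smooth construction of Haas et al. (2023). It requires no smoothness of the target.

**Corollary 5 (Fixed Dimension).** *Let $Q$ be uniform on a torus, and let $g=k+k_N$ be a sum of continuous stationary kernels. Assume that:*

1. *$k$ is fixed, its Fourier coefficients are positive, and the $j$-th largest is $O(j^{-a})$ for some $a>1$.*
2. *$k_N(x,x)=1$ and $N\,Q[|k_N(x,\cdot)|]\to0$.*

*Then for every fixed measurable $z$ with values in $[1/K,K]$ and every bounded pair, Corollary 3 applies with $\rho\to1$ and with some horizon $S_N\to\infty$.*

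Both corollaries are proved in Appendix B.

## 6 Relation to Maximum Likelihood Estimation

When the spikes have zero width we can fix the dataset and let $t\to\infty$. Let $Q$ be atomless with full support on a compact metric space. Let $V$ be spanned by continuous orthonormal functions $\psi_1\equiv1,\psi_2,\dots,\psi_m$, and take
$$
g(x,x')=k(x,x')+\rho\,\mathbf 1\{x=x'\},\qquad k(x,x')=\sum_{j\le m}\mu_j\psi_j(x)\psi_j(x').
$$
Outside of the dataset, the solution of Eq. (1) at time $t$ equals some $h_t\in V$.

**Theorem 6 (Smoothed MLE).** *Consider any bounded pair and any distinct points $X_1,\dots,X_N$. Set*
$$
N_0=\frac{\rho}{2\mu_1},\qquad \tilde P=\frac{N\hat P+N_0Q}{N+N_0}.
$$
*There is a unique $\hat h\in V$ such that $Q[e^{\hat h}\varphi]=\tilde P[\varphi]$ for all $\varphi\in V$. As $t\to\infty$,*
$$
h_t+\log\frac{\rho t}{2(N+N_0)}\to\hat h\ \text{ uniformly},\qquad d(X_i)-\log\frac{\rho t}{2N}\to0\ \text{ for each }i .
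$$

The proof is given in Appendix C. The pdf $qe^{\hat h}$ is the MLE in the exponential family defined by $V$, after adding $N_0$ pseudo-observations from $Q$. It is the same for all bounded pairs, so overfitting removes any dependence on $\alpha$.

The moments of $\tilde P$ and $\hat P$ differ by $O(1/N)$, so for i.i.d. data $\hat h$ differs from the ordinary MLE by $O_p(1/N)$. Thus it attains the Cramér–Rao bound when $\log z\in V$. Otherwise it converges to the best approximation in Kullback–Leibler divergence.

**Remark (Spikes improve efficiency).** Suppose $\log z\in V$, and write $\psi=(\psi_j)_{j\le m}$ and $M=M^U(\log z)$. Without spikes ($\rho=0$), PSO is a classical estimator with influence function
$$
P[M\psi\psi^T]^{-1}\big(M\psi-P[M\psi]\big).
$$
Its covariance with $\psi$ does not depend on $M$, so its $L^2(P)$ projection onto $V$ is the influence function of the MLE ($M\equiv1$). Efficiency therefore requires $MV\subseteq V$. Then all powers of $M$ lie in $V$, and $z$ takes finitely many values. For every other target in the model, the estimator without spikes is strictly less efficient than the overfitted one.

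**Remark (Fresh noise matters).** If $Q$ is replaced by $N$ fixed samples $X_j'$, NCE becomes logistic regression on separable data. By Soudry et al. (2018), under gradient descent $h_t/\log t$ converges to the minimizer of
$$
\rho\|h\|_k^2+\sum_i\big(1-h(X_i)\big)_+^2+\sum_j\big(1+h(X'_j)\big)_+^2 .
$$
Whenever this minimizer is not constant, the shape itself diverges and no shift can repair it.

## 7 Conclusions and Future Work

In this paper we showed that an overfitted PSO surface still obeys a pointwise balance of forces, with the *up* force acting at the spike tops and the *down* force at the floor. Bounded magnitudes were introduced for numerical stability. They turn out to also preserve the log-density under overfitting, up to a constant that Eq. (4) restores.

Our results concern gradient flow with a fixed kernel and a bounded density ratio. They do not cover finite networks trained by Adam, and we report no experiments. They also describe typical points only. For kernels of positive width the spikes may carry much of $\int e^{\hat f}$, so $\hat f$ should be used to evaluate the density rather than to sample from it.

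Natural next steps are kernels that change during training, a finite pool of noise samples, and the sharp length of the time range in Corollary 4.

## Appendix A. Proof of Theorem 2

Replacing $g$ by $g/\rho$ and $t$ by $\rho t$, we may take $\rho=1$. Since $\mathrm{Err}\le2$, we may assume that $\Lambda^6\eta$ is below a small constant. In particular $\varepsilon\le\eta$ is small and $\bar m\le N$. By Theorem 1, $|A_s|\le C_1\Lambda$ and $|H_s|\le C\Lambda$ on $[0,S]$. We set $C_0=3C_1$.

We compare $d_s$ with the reference surface
$$
d_s^*=\Pi_0H_s+R_s,\qquad R_s(x)=\sum_{i=1}^N\big(A_s(X_i)r(x,X_i)-\bar r_s(x)\big),
$$
where $\bar r_s(x)=P[A_s\,r(x,\cdot)]$. Unlike the spikes of $d_s$, the terms of $R_s$ are independent. The misfits of the reference surface are $\xi^D=d^*_s-H_s$ and, on the dataset, $\xi^U=d_s^*-B_s$. We also write
$$
\phi(x)=\min(x^2,|x|),
$$
$$
j^D(a,b)=\big(M^D(a)-M^D(b)\big)(a-b),\qquad j^U(a,b)=\big(M^U(b)-M^U(a)\big)(a-b).
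$$

### A.1 Lemmata

**Lemma 7 (Force Inequalities).** *Let $(M,F,j)$ be $(M^D,M^D,j^D)$ or $(M^U,-M^U,j^U)$. Then:*

1. *$j(a,b)\ge cM(b)\phi(a-b)$, provided $b\le\log K+1$ in the first case and $b\ge-\log K-1$ in the second.*
2. *$(F(a)-F(b))(a-b-\xi)\ge\frac12j(a,b)-\frac12j(b+2\xi,b)$.*
3. *$j(b+2\xi,b)\le4M(b)\xi^2e^{2|\xi|}$. For a bounded pair also $j(b+2\xi,b)\le4\xi^2$.*

**Proof.** With $c_0$ from the proof of Theorem 1, we have $|M(b+x)-M(b)|\ge M(b)(1-e^{-c_0(1\wedge|x|)})$. This gives part 1.

For part 2, note that $F$ is increasing. If $a=b$ or $\xi/(a-b)\le\frac12$, then $(F(a)-F(b))\xi\le\frac12j(a,b)$. Otherwise $a$ lies between $b$ and $b+2\xi$, and $(F(a)-F(b))\xi\le\frac12j(b+2\xi,b)$.

Part 3 follows from $|M'|\le M$. ∎

**Lemma 8 (Misfit).** *For each $s\le S$, the quantity*
$$
\mathcal M=\|\xi^D\|_2^2+(1+s)\Big(Q\big[j^D(H_s+2\xi^D,H_s)\big]+\hat P\big[j^U(B_s+2\xi^U,B_s)\big]\Big)
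$$
*satisfies $\mathbb E\mathcal M\le C\Lambda^2\eta$.*

**Proof.** Fix $x$. Since $\|r(x,\cdot)\|_2^2\le\mu_+r(x,x)\le\varepsilon/N$, we have $\bar r_s(x)^2\le C\Lambda^2\varepsilon/N$. The variables $Y_i=A_s(X_i)r(x,X_i)-\bar r_s(x)$ are i.i.d. and centered, with $\mathbb EY_i^2\le C\Lambda^2\varepsilon/N$.

Put $\xi_0=(\Pi_0H_s-H_s)(x)$. Then $\xi^D(x)=\xi_0+\sum_iY_i$. Conditionally on $X_1=x$, the identity $r(x,x)=1$ gives
$$
\xi^U(X_1)=\xi_0-\bar r_s(x)+\sum_{i\ge2}Y_i .
$$
So both misfits have the form $\xi=\xi_1+Z$, where $|\xi_1|\le|\xi_0|+C\Lambda\sqrt\varepsilon$ and $Z$ is a sum of at most $N$ of the $Y_i$.

Integrating over $x$ and using $P\le KQ$, their mean squares are at most $C(\omega_2^2+\Lambda^2\varepsilon)$. By part 3 of Lemma 7, this settles case 2.

In case 1 we have $|\xi_1|\le C$ and $|Y_i|\le C_1\Lambda|r(x,X_i)|+C$. From $e^y\le e+y^2e^y$ we get $Q[e^{C_0\Lambda|r(x,\cdot)|}]\le C$, and therefore
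$$
\mathbb EY_i^2e^{3|Y_i|}\le C\Lambda^2\varepsilon'/N+C\bar r_s(x)^2\le C\Lambda^2\eta/N .
$$
The inequality $e^y\le1+y+y^2e^{|y|}$ and independence give $\mathbb E\cosh3Z\le e^{C\Lambda^2\eta}\le1+C\Lambda^2\eta$.

Further, $Z^2e^{2|Z|}\le C(\cosh3Z-1)$ and $e^{2|Z|}\le2\cosh3Z$. Hence $\mathbb E\xi^2e^{2|\xi|}\le C\Lambda^2\eta$. We conclude by part 3 of Lemma 7, since $M^D(H_s)$ and $M^U(B_s)$ are at most $C/(1+s)$. ∎

**Lemma 9 (Sampling Force).** *Let $\pi(x,x')=\sum_{j\le m}\psi_j(x)\psi_j(x')$ and*
$$
\Xi(x)=(1+s)(\hat P-P)[u_s\pi(x,\cdot)].
$$
*For a fixed constant $c_1>0$, let $\Xi_>=\Xi\,\mathbf 1\{|\Xi|>c_1\}$. Then*
$$
\mathbb E\|\Xi\|_2^2\le C\varepsilon,\qquad N\mu_{\max}\,\mathbb E\|\Xi_>\|_2^2\le C\varepsilon .
$$

**Proof.** We have $|\pi|\le\bar m$ and $Q[\pi(x,\cdot)^2]\le\bar m$. So $\Xi(x)$ is an average of $N$ centered i.i.d. variables, whose absolute values and variances are at most $C\bar m$. Hence $\mathbb E\Xi(x)^2\le C\bar m/N$ and $\mathbb E\Xi(x)^4\le C$.

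Bernstein's inequality gives $\Pr(|\Xi(x)|>c_1)\le2e^{-cN/\bar m}$. By Cauchy–Schwarz, $\mathbb E\Xi_>(x)^2\le Ce^{-cN/\bar m}$. Finally, $N/\bar m\ge\varepsilon^{-1}\log(e+N\mu_{\max})$, so for small $\varepsilon$
$$
N\mu_{\max}e^{-cN/\bar m}\le e^{1-c/\varepsilon}\le C\varepsilon . \qquad ∎
$$

The last lemma is a standard property of convex gradient flows (cf. Brezis, 1973).

**Lemma 10 (Speed).** *$\|\partial_sd_s\|_g$ is non-increasing, and $s\|\partial_sd_s\|_g\le\|d_s\|_g$.*

**Proof.** Write $\partial_sd_s=-\nabla L(d_s)$ with $L$ convex. The distance between two solutions does not increase. Comparing $d$ with its time shifts gives the first claim. For $s'<s$, convexity gives
$$
-\tfrac12\partial_{s'}\|d_{s'}-d_s\|_g^2\ge L(d_{s'})-L(d_s)\ge(s-s')\|\partial_sd_s\|_g^2 .
$$
Integrating over $s'\in[0,s]$ gives the second claim. ∎

### A.2 Proof of Theorem

**Energy identity.** Let $v=d_s-d_s^*$ and $\mathcal E=\|v\|_g^2/N$. By Eq. (1),
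$$
\tfrac1N\langle\partial_sd_s,v\rangle_g=\hat P[M^U(d_s)v]-Q[M^D(d_s)v].
$$
We have $\langle r(x,\cdot),v\rangle_g=(v-\Pi v)(x)$, and Eq. (2) gives $P[u_sv]=Q[M^D(H_s)v]$. Hence
$$
\tfrac1N\langle\partial_sR_s,v\rangle_g=(\hat P-P)[u_s(v-\Pi v)]=\hat P[M^U(B_s)v]-Q[M^D(H_s)v]-\frac{Q[\Xi v]}{1+s}.
$$
In the time $\tau=\log(1+s)\in[0,\Lambda]$ we obtain

$$
\begin{aligned}
\tfrac12\partial_\tau\mathcal E={}&(1+s)\Big(\hat P\big[(M^U(d_s)-M^U(B_s))v\big]-Q\big[(M^D(d_s)-M^D(H_s))v\big]\Big)\\
&+Q[\Xi v]-\tfrac1N\langle\Pi_0\partial_\tau H_s,v\rangle_g .
\end{aligned}\tag{5}
$$

**Bound integrated over time.** Define $\mathcal D(s)=Q[\phi(d_s-H_s)]+\hat P[\phi(d_s-B_s)]$. Note that $v=d_s-H_s-\xi^D$ everywhere, and $v=d_s-B_s-\xi^U$ on the dataset. By Lemma 7 and part 1 of Theorem 1, the first line of Eq. (5) is at most $-2c_1\mathcal D+\frac12\mathcal M$ for some constant $c_1>0$. We use this $c_1$ in Lemma 9.

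For $|a|\le c_1$ and all $x$ we have $ax\le c_1\phi(x)+a^2/(4c_1)$. Also $\|v\|_2^2\le N\mu_{\max}\mathcal E$. Treating $\Xi-\Xi_>$ and $\Xi_>$ separately gives
$$
Q[\Xi v]\le c_1\mathcal D+C\|\Xi\|_2^2+\tfrac12\mathcal M+\|\Xi_>\|_2\sqrt{N\mu_{\max}\mathcal E}.
$$
Since $|\partial_\tau H_s|\le C$, we have $\|\Pi_0\partial_\tau H_s\|_g^2\le C/\mu_-\le CN\varepsilon$. So the last term of Eq. (5) is at most $C\sqrt{\varepsilon\mathcal E}$. Altogether,
$$
\partial_\tau\mathcal E+2c_1\mathcal D\le\frac{\mathcal E}{\Lambda}+C\Big(\mathcal M+\|\Xi\|_2^2+\Lambda\varepsilon+\Lambda N\mu_{\max}\|\Xi_>\|_2^2\Big).
$$
By Lemmas 8 and 9, the bracket has expectation at most $C\Lambda^2\eta$. Further, $\mathcal E(0)=\|\Pi_0\log z\|_g^2/N\le C\varepsilon$. Multiplying by $e^{-\tau/\Lambda}$ and integrating, we get

$$
\mathbb EG\le C\Lambda^3\eta,\qquad G=\sup_{s\le S}\mathcal E+\int_0^\Lambda\mathcal D\,d\tau . \tag{6}
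$$

Next, $\partial_\tau R_s$ is a sum of $N$ centered i.i.d. vectors of bounded RKHS norm, and $R_0=0$. Hence
$$
\mathbb E\sup_s\|R_s\|_g^2\le\Lambda\int_0^\Lambda\mathbb E\|\partial_\tau R_s\|_g^2\,d\tau\le CN\Lambda^2.
$$
Together with $\|\Pi_0H_s\|_g^2\le CN\Lambda^2\varepsilon$ and Eq. (6), this gives

$$
\mathbb EW\le C\Lambda^2,\qquad W=\sup_{s\le S}\|d_s\|_g^2/N . \tag{7}
$$

**Bound at every time.** Let $\theta=\sqrt\eta\le\frac12$ and $0<s\le S$. The interval $[(1-\theta)s,s]$ has $\tau$-length at least $\theta s/(1+s)$. So it contains a time $s'$ with
$$
\mathcal D(s')\le\frac{1+s}{\theta s}\,G .
$$
By Eq. (1) and Lemma 10,
$$
\begin{aligned}
J&:=Q[j^D(d_s,d_{s'})]+\hat P[j^U(d_s,d_{s'})]\\
&=-\tfrac1N\langle\partial_sd_s-\partial_sd_{s'},\,d_s-d_{s'}\rangle_g\le\tfrac2N\|\partial_sd_{s'}\|_g^2\,\theta s\le\frac{8W\theta}{s}.
\end{aligned}
$$

We claim that, pointwise,
$$
1\wedge(d_s-H_s)^2\le C\big(\phi(d_{s'}-H_{s'})+(1+s)j^D(d_s,d_{s'})+\theta^2\big).
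$$
Where $|d_{s'}-H_{s'}|\ge1$, the first term suffices. Elsewhere $d_{s'}\le\log K+1$ and $M^D(d_{s'})\ge c/(1+s)$, so by Lemma 7 the second term is at least $c\,\phi(d_s-d_{s'})$. Since $|H_s-H_{s'}|\le C\theta$, the claim follows.

The same argument applies on the dataset with $B$ and $j^U$. Thus $\mathrm{Err}(s)\le C(\mathcal D(s')+(1+s)J+\theta^2)$, and
$$
\sup_{s\le S}\frac{s}{1+s}\mathrm{Err}(s)\le C\big(G/\theta+W\theta+\theta^2\big).
$$
Taking expectations and applying Eqs. (6)–(7) completes the proof. ∎

## Appendix B. Proof of Corollaries 4 and 5

### B.1 Corollary 4

Here constants may also depend on $\ell$ and on the $\kappa_k$. We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $F$ of degree at most $j$ on the hypercube satisfies $\|F\|_\nu\le(\nu-1)^{j/2}\|F\|_2$ for $\nu\ge2$.

**Spectrum.** The eigenfunctions are the parities $\chi_E(x)=\prod_{i\in E}x_i$. Draw $k$ indices uniformly with replacement, and let $p_k(E)$ be the probability that $E$ is the set of indices drawn an odd number of times. For $|E|=j$ the eigenvalue is $\lambda_j=\sum_k\kappa_kp_k(E)$. Hence
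$$
\kappa_jn^{-j}\le\lambda_j\le C\Big/\binom nj .
$$
Also $\lambda_{j+2}\le\lambda_j$, as observed by Yang and Salman (2019). Indeed, $p_k(E)=Q[\chi_E\cdot(\sum_ix_i/n)^k]$, so for $1,2\notin E$
$$
p_k(E)-p_k(E\cup\{1,2\})=Q\Big[\chi_E\cdot\Big(\sum_{i\ge3}x_i/n\Big)^k\Big]\ge0 .
$$
Therefore $\mu_-\ge cn^{-\ell}$, $\mu_+\le Cn^{-\ell-1}$, $\mu_{\max}\le C$ and $\bar m\le Cn^\ell$. A fixed number $k>\ell$ of draws are distinct with probability tending to one, so $c\le\rho\le C$. It follows that $\varepsilon=O(n^{-\delta}\log n)$.

**Exponential moment.** Fix $x$. Put $y=\langle x,\cdot\rangle/n$ and $r_1=\sum_{k>\ell}\kappa_ky^k$. Then $r(x,\cdot)=r_1-\Pi r_1$ and $|r_1|\le C|y|^{\ell+1}$. Applying Bonami's inequality to $y$ and to $\Pi r_1$ gives
$$
\|r(x,\cdot)\|_\nu\le C(\nu/n)^{(\ell+1)/2}.
$$
Take $\nu=\sqrt n$. By Markov's inequality, $|r(x,\cdot)|\le Cn^{-1/2}$ outside of a set of measure $e^{-\sqrt n}$. On that set $|r|\le\rho$. For $S=\exp(n^{\delta/7})$ we get
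$$
\varepsilon'\le C\varepsilon+Ne^{C_0\Lambda-\sqrt n}=O(n^{-\delta}\log n).
$$

**Part 1.** $H_s$ depends on at most $\ell$ coordinates, so $\omega_\infty=0$. Then $\Lambda^3\sqrt\eta=O(n^{-\delta/14}\sqrt{\log n})$, and case 1 of Theorem 2 controls $\mathrm{Err}$.

To remove the truncation, let $v=d_s-H_s$. Then $\|v-\Pi v\|_2^2=\|d_s-\Pi d_s\|_2^2\le\varepsilon W$, which tends to zero in probability by Eq. (7). By the inequalities of Bonami and Paley–Zygmund, $(\Pi v)^2\ge\frac12\|\Pi v\|_2^2$ on a set of measure at least $9^{-\ell}/4$. Hence
$$
1\wedge\|\Pi v\|_2^2\le C\,Q[1\wedge(\Pi v)^2]\le C\big(\mathrm{Err}(s)+\varepsilon W\big).
$$
This proves the uniform $L^2$ convergence. The statements about LSQR follow from $P\le KQ$, part 4 of Theorem 1, and the convergence of the median shown in Corollary 3.

**Part 2.** The total influence of $F$ is
$$
\frac14\sum_iQ\big[(F(x)-F(x^{\oplus i}))^2\big]=\sum_E|E|\,Q[F\chi_E]^2,
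$$
where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. By part 2 of Theorem 1, $H_s$ has total influence at most $CI$, with $C$ depending only on $K$ and the magnitudes. So $\omega_2^2\le CI/(\ell+1)$, and case 2 of Theorem 2 applies with $S=\max(s,2)$. ∎

### B.2 Corollary 5

Order the real Fourier basis by the coefficients of $k$, keeping each sine together with its cosine. Take $m\sim N^b$ with $1/a<b<1$, without splitting a pair. Then $\bar m=m$ and $r$ has a constant diagonal.

The coefficients of $k_N$ are uniformly $o(1/N)$, so $\rho\to1$ and $N\mu_+\to0$. Let $m_0\to\infty$ so slowly that $N\mu_-\to\infty$. Then $\varepsilon\to0$.

By part 2 of Theorem 1 and the Arzelà–Ascoli theorem, the family $\{H_s(z(\cdot))-H_s(1):s\ge0\}$ is precompact in $L^2(Q)$. The projections $\Pi_0$ converge strongly to the identity and eventually preserve constants. Hence $\omega_2\to0$ uniformly in $S$. Any sufficiently slow $S_N\to\infty$ now gives $\Lambda^3\sqrt\eta\to0$ in case 2 of Theorem 2. ∎

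## Appendix C. Proof of Theorem 6

The function $h\mapsto\tilde P[h]-Q[e^h]$ is strictly concave on $V$. It tends to $-\infty$ along the ray through any $h\ne0$. Indeed, if $h$ is positive somewhere then the exponential term dominates, and otherwise $\tilde P[h]<0$. So it has a unique critical point, which is $\hat h$.

Put $n_*=2(N+N_0)/\rho$. Since $\langle1,\varphi\rangle_k=Q[\varphi]/\mu_1$, the equation for $\hat h$ reads

$$
n_*Q[e^{\hat h}\varphi]=\frac2\rho\sum_i\varphi(X_i)+\langle1,\varphi\rangle_k,\qquad\varphi\in V. \tag{8}
$$

As $Q$ has no atoms, the solution of Eq. (1) is $d=h_t+\sum_ia_i\mathbf 1_{\{X_i\}}$, where
$$
\partial_ta_i=\frac\rho NM^U(d(X_i)),\qquad\langle\partial_th_t,\varphi\rangle_k=\hat P[M^U(d)\varphi]-Q[M^D(h_t)\varphi].
$$
Let $\tau=\log t$, and define the deviations from the claimed limits,
$$
v=h_t+\log\frac t{n_*}-\hat h,\qquad\Delta_i=d(X_i)-\log\frac{\rho t}{2N},\qquad w_i=\Delta_i-v(X_i).
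$$
Define also the rescaled magnitudes
$$
U_\tau(x)=\frac{\rho t}{2N}M^U\Big(x+\log\frac{\rho t}{2N}\Big),\qquad D_\tau(x)=\frac t{n_*}M^D\Big(x-\log\frac t{n_*}\Big).
$$
As $\tau\to\infty$ they converge locally uniformly to $e^{-x}$ and $e^x$.

Up to a constant, $w_i$ equals $a_i-2\tau$. Using Eq. (8), we get
$$
\partial_\tau w_i=2\big(U_\tau(\Delta_i)-1\big),
$$
$$
\langle\partial_\tau v,\varphi\rangle_k=\frac2\rho\sum_i\big(U_\tau(\Delta_i)-1\big)\varphi(X_i)-n_*Q\big[(D_\tau(\hat h+v)-e^{\hat h})\varphi\big].
$$
With the norm $\|(v,w)\|^2=\|v\|_k^2+\sum_iw_i^2/\rho$, this gives $\frac12\partial_\tau\|(v,w)\|^2=-\Psi_\tau(v,w)$, where
$$
\Psi_\tau(v,w)=\frac2\rho\sum_i\big(1-U_\tau(\Delta_i)\big)\Delta_i+n_*Q\big[(D_\tau(\hat h+v)-e^{\hat h})v\big].
$$
The function $\Psi_\tau$ converges locally uniformly to
$$
\frac2\rho\sum_i(1-e^{-\Delta_i})\Delta_i+n_*Q\big[e^{\hat h}(e^v-1)v\big],
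$$
which is continuous and positive away from the origin.

Fix $\epsilon>0$. By compactness there is $c_\epsilon>0$ such that, for all large $\tau$, $\Psi_\tau\ge c_\epsilon$ on the sphere of radius $\epsilon$. Since $U_\tau$ decreases and $D_\tau$ increases, $\Psi_\tau(\theta v,\theta w)/\theta$ is non-decreasing in $\theta>0$. So the same bound holds outside of the sphere. The solution therefore enters the ball of radius $\epsilon$ in finite time and stays there. Hence $v\to0$ in $V$, and $\Delta_i\to0$ for each $i$. ∎
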